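# Contextual Dynamic Pricing with Unknown Smoothness: Explore-then-Audit Strategy and a Herfindahl Index for the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret-optimal policies for contextual pricing are tuned to the smoothness of the market noise, which a seller rarely knows. We determine the cost of not knowing it, up to logarithmic factors. We consider bounded linear valuations, well-conditioned i.i.d. contexts of fixed dimension, a Lipschitz noise distribution, and revenue peaks of unknown smoothness order $\alpha\in[1,2]$. The cost is governed by a scale-dependent Herfindahl index $H_\alpha(\varepsilon)$ of the law of $x^\top\theta_0$. Our *Explore-then-Audit* (ExAudit) policy has one tuning parameter, a budget $b\ge T^{3/5}$. For all $\alpha$ simultaneously, its regret is $\tilde O(b+T^{(\alpha+1)/(2\alpha+1)}+T\varepsilon)$, where $\varepsilon$ solves $H_\alpha(\varepsilon)=b\,\varepsilon^{1+1/\alpha}$. When the constants of the smoothness classes are large enough, we prove a matching lower bound for each context distribution: in worst-case regret, every policy is dominated up to logarithms by ExAudit with some budget. In particular, the rates $\tilde O(T^{3/5})$ for $\alpha=2$ and $\tilde O(T^{2/3})$ for $\alpha=1$ are compatible if and only if $H_1(T^{-1/3})=\tilde O(T^{-1/15})$. For equally likely, evenly spaced customer types, the threshold is about $T^{1/15}$ types. The same index gives the optimal way to protect an arbitrary baseline policy against Lipschitz noise, for budgets between $\sqrt T$ and $T^{2/3}$.

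## 1 Introduction

In contextual dynamic pricing, a seller observes features $x_t$, posts a price, and learns only whether the customer buys. A standard model takes the valuation to be $x_t^\top\theta_0+z_t$, where both $\theta_0$ and the distribution $F$ of the noise $z_t$ are unknown.

Luo, Sun and Liu [1] studied two versions of this problem. In Case **(B)**, $F$ is only Lipschitz. In Case **(A)**, the revenue also falls at most quadratically away from the optimal price. Their Explore-then-UCB policy has regret $\tilde O(T^{2/3})$ in Case (A) and $\tilde O(T^{3/4})$ in Case (B), with a different tuning for each. They also showed that the exponent in Case (A) is at least $3/5$. Later work reached $\tilde O(T^{2/3})$ in Case (B) [5] and $\tilde O(T^{3/5})$ for twice smooth $F$ [7, 8]. These policies must also be told the smoothness.

Can one policy be optimal in both cases? Without contexts, such adaptation is impossible [11, 12, 13]. A narrow revenue spike could be hidden among slightly suboptimal prices, and a policy with small regret on smooth instances cannot afford to look for it. The usual remedy is a self-similarity assumption on the unknown demand curve.

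We show that with contexts the answer depends on how concentrated the customer population is, and we determine this dependence. Consider a group of customers with market share $\rho$ whose indices $x^\top\theta_0$ agree to within $\varepsilon/\rho$. The whole group can be indifferent, up to $\varepsilon$ in revenue, across a price range of length $\rho$. That range has $\rho/\varepsilon$ places to hide a Lipschitz spike of height $\varepsilon$, and checking one place costs $1/\varepsilon$ in regret. Checking the group of a random customer therefore costs $\mathbb E[\rho]/\varepsilon^2$. The quantity $\mathbb E[\rho]$ is the sum of squared market shares, which is the Herfindahl index.

Table 1: The smallest Case (B) regret of a policy with $\tilde O(T^{3/5})$ regret in Case (A), up to logarithms, under the conditions of Corollary 1.

| Law of $x^\top\theta_0$ | Order of $H_1(\varepsilon)$ | Case (B) regret | Adaptation is free iff |
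|---|---|---|---|
| A fixed finite number of types | $1$ | $T^{7/10}$ | never |
| $K$ equally likely, evenly spaced types | $K^{-1}+\sqrt\varepsilon$ | $T^{2/3}+T^{7/10}/\sqrt K$ | $K=\tilde\Omega(T^{1/15})$ |
| Regular of dimension $s$ | $\varepsilon^{s/(1+s)}$ | $T^{2/3}+T^{(7+2s)/(10+5s)}$ | $s\ge1/4$ |
| Bounded density plus an atom of mass $m$ | $m^2+\sqrt\varepsilon$ | $T^{2/3}+mT^{7/10}$ | $m=\tilde O(T^{-1/30})$ |

We work under the standing assumptions of [1] and make three contributions.

1. **An adaptive policy.** We interpolate between the two cases by a peak exponent $\alpha\in[1,2]$. ExAudit knows neither $\alpha$, nor $\theta_0$, nor the context distribution. Theorem 1 bounds its regret for all $\alpha$ at once, in terms of the Herfindahl index.

2. **A matching lower bound for each context distribution.** Theorem 3 holds when the class constants are large enough, even for a seller who knows $\theta_0$ and the context distribution. Together with Theorem 1, it identifies the whole Pareto frontier of worst-case regrets across $\alpha\in[1,2]$, up to logarithms.

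3. **Optimal protection of any baseline.** Take any policy, for example one built for a parametric noise model, and a budget $b\in[\sqrt T,T^{2/3}]$. ExAudit has regret $\tilde O(b)$ wherever that policy has regret at most $b$. Its worst-case regret in Case (B) is, up to logarithms, the smallest that any such general method can guarantee (Theorems 2 and 3).

Two ideas drive the policy. First, it learns differences of indices between similar customers from nearly optimal prices. Accuracy $\varepsilon$ then costs $\tilde O(\varepsilon^{-3/2})$ in regret, whereas uniform random pricing costs $\varepsilon^{-2}$. Second, it searches for spikes only in a few randomly chosen market segments, and pays for a market-wide search only after finding one.

## 2 Related Works

**Non-Contextual Dynamic Pricing.** The minimax regret is of order $T^{2/3}$ without smoothness [17] and $T^{(\beta+1)/(2\beta+1)}$ for $\beta$-smooth demand [18], up to logarithms. Ye and Jiang [13] proved that these rates cannot all be attained when $\beta$ is unknown, and recovered them under self-similarity.

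**Contextual Dynamic Pricing.** The linear valuation model with unknown noise was studied in [1, 2, 3, 4]. Regret $\tilde O(T^{2/3})$ is known for Lipschitz noise [5] and, with well-conditioned contexts, for arbitrary bounded noise [6]. Wang and Chen [7] obtained $\tilde O(T^{3/5})$ for twice smooth, strongly unimodal revenue. Gong et al. [8] obtained $\tilde O(T^{(\beta+1)/(2\beta+1)})$ for $\beta$-Hölder noise without shape constraints, with $\beta$ and the Hölder constant known. Faster rates hold for $\beta>2$ under shape constraints [9, 10], and [9] also uses feature diversity for free exploration. These papers each treat one class at a time. We study which regrets are attainable on several classes together.

**Adaptation in Bandits.** The closest results are those of Locatelli and Carpentier [11] and Hadiji [12], who determined the frontier of adaptive rates for continuum-armed bandits. Our frontier has Hadiji's form when the index has an atom of fixed mass, and lies below it for more dispersed populations. Impossibility results and self-similarity remedies for contextual bandits appear in [14, 15]. Foster et al. [16] select among linear models by estimating the gap between them faster than either can be learned, and our audit follows that principle. To our knowledge, the dependence of the price of adaptation on the context distribution has not been characterized for pricing.

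**Techniques We Borrow.** Regression on uniformly random prices comes from [19, 3, 1], and UCB on a grid of residuals from [2, 1]. Refinement of a pilot estimate of $\theta_0$ appears in [7] for twice smooth noise. We also use pairwise differencing [20], Birman–Solomyak partitions [21], Levin's multiscale sampling strategy [22], the standard UCB analysis [23], loss allowances as in conservative bandits [24], and online-to-batch conversion [25]. The lower bound uses the hidden-spike method of [17, 11].

## 3 Preliminaries

**Problem Setting.** In period $t=1,\dots,T$, the seller observes $x_t\in\mathbb R^{d_0}$, posts $p_t$, and observes $y_t=1\{v_t\ge p_t\}$, where $v_t=x_t^\top\theta_0+z_t$. The noises are i.i.d. with CDF $F$ and independent of the contexts. The horizon is known. We call $q(x)=x^\top\theta_0$ the *index* and $u=p-q$ the *residual*. We write $\mu$ for the law of the index, and set
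$$S=1-F,\qquad V(q)=\sup_{u\in\mathbb R}\,(q+u)S(u),\qquad \gamma(q,u)=V(q)-(q+u)S(u).$$

**Regret Definition.** The regret is $R_T=\sum_{t\le T}\gamma\big(q(x_t),p_t-q(x_t)\big)$. A *rule* $\pi$ is a possibly randomized map from contexts to prices. Its *gap* $g(\pi)$ is its expected regret in one period.

**Technical Assumptions.** Assumptions 1–4 are those of [1], with the valuation bound scaled to one.

**Assumption 1** *$\|x_t\|_\infty\le1$, and $\|\theta_0\|_1\le W$ for a known $W$.*

**Assumption 2** *The contexts are i.i.d. with support $\mathcal X$, and $\mathbb E[(1,x^\top)^\top(1,x^\top)]\succeq c_0\mathbb I$ for some $c_0>0$.*

**Assumption 3** *Valuations lie in $[0,1]$.*

**Assumption 4** *$F$ is $L$-Lipschitz.*

**Assumption 5** *(Peak of order $\alpha\in[1,2]$) Each $x\in\mathcal X$ has an optimal price $p^*$ such that $\gamma(q(x),p-q(x))\le C_{\rm pk}|p-p^*|^\alpha$ for all $p\in[0,1]$.*

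Fix the context distribution, $\theta_0$, $L$, and $C_{\rm pk}\ge L+1$. Let $\mathcal F_\alpha$ be the set of noise distributions satisfying Assumptions 3–5. These classes shrink as $\alpha$ grows. Assumption 5 is automatic for $\alpha=1$, so $\mathcal F_1$ is Case (B), while $\mathcal F_2$ is Case (A). For a given policy, put $\mathcal R_\alpha=\sup_{F\in\mathcal F_\alpha}\mathbb E(R_T)$.

**Definition 1** *The market share of an index $q$ at scale $\varepsilon$, the Herfindahl index of order $\alpha$, and the audit cost are*
$$\rho_\varepsilon(q)=\sup_{w>0}\min\Big\{\mu[q-w,q+w],\frac\varepsilon w\Big\},\qquad H_\alpha(\varepsilon)=\Big(\int\rho_\varepsilon^\alpha\,d\mu\Big)^{1/\alpha},\qquad \Phi_\alpha(\varepsilon)=\frac{H_\alpha(\varepsilon)}{\varepsilon^{1+1/\alpha}}.$$

As $\varepsilon\to0$, $H_1(\varepsilon)$ tends to the sum of the squared masses of the atoms of $\mu$. For $\lambda\ge1$ we have $\rho_\varepsilon\le\rho_{\lambda\varepsilon}\le\lambda\rho_\varepsilon$. Hence $\Phi_\alpha$ is continuous and
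$$\Phi_\alpha(\lambda\varepsilon)\le\lambda^{-1/\alpha}\Phi_\alpha(\varepsilon).\tag{1}$$
We write $\varepsilon_\alpha(b)$ for the unique solution of $\Phi_\alpha(\varepsilon)=b$.

For $\varepsilon\le1/4$, cover the support of $\mu$ by at most $1+1/(2\sqrt\varepsilon)$ intervals of length $2\sqrt\varepsilon$. Those of mass below $\sqrt\varepsilon/2$ have total mass at most $1/2$. Therefore
$$\mu\{\rho_\varepsilon\ge\sqrt\varepsilon/2\}\ge\tfrac12,\qquad \tfrac14\sqrt\varepsilon\le H_\alpha(\varepsilon)\le1,\qquad \Phi_\alpha(\varepsilon)\ge\tfrac1{4\varepsilon}.\tag{2}$$
In particular, $1/(4b)\le\varepsilon_\alpha(b)\le b^{-\alpha/(\alpha+1)}$ for $b\ge1$.

## 4 Algorithm

Put $\ell=\lceil\log T\rceil^2$. A number is *dyadic* if it is an integer power of two. We allow prices in a bounded range larger than $[0,1]$. This is harmless, since clipping a price to $[0,1]$ gives the same response almost surely and at least the same revenue.

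ExAudit first divides the market into segments at several accuracies $\varepsilon$. It then maintains an incumbent rule. In each episode it audits the incumbent, and it tries a new learner at accuracy $\varepsilon$ only if an audit at that accuracy finds a fault.

---

**Algorithm 1** *Explore-then-Audit* (ExAudit)

**Input:** $T$, $W$, a budget $b\in[\sqrt T,T]$, and optionally a baseline policy $\mathcal A$.

1. **(Exploration)** Run Algorithm 2 for each $\varepsilon\in\mathcal E=\{4^{-i}:i\ge1\}\cap[b^{-2/3},T^{-1/7}]$. Let the incumbent $\pi$ post the price $1/2$.
2. For episodes with $n=\min(T,2^i\lceil b\rceil)$, $i=0,1,\dots$, up to $n=T$, perform Steps 3–6.
3. **(Benchmark)** Use $\pi$ for $n$ periods. Let $\bar a$ be the average revenue.
4. **(Audit)** For each $\varepsilon\in\mathcal E$ and all dyadic $\Delta,h\in[\varepsilon,1]$, run Algorithm 3 afresh $\ell$ times. Call $\varepsilon$ *flagged* if one of these runs raises a flag.
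5. **(Trials)** The candidates are $\mathrm{UCB}(\varepsilon,h)$ for flagged $\varepsilon$ and dyadic $h\in[\varepsilon,1]$, with allowance $\ell^2(n\varepsilon+b)$, and $\mathcal A$, with allowance $\ell^2b$. Run each candidate afresh $\ell$ times for $n$ periods. Abort a run once its running sum of $\bar a-p_ty_t$ exceeds its allowance.
6. **(Update)** If a completed run has average revenue above $\bar a$, take the best such run. Replace $\pi$ by the uniform mixture of the $n$ rules that it used.

---

**Segmentation.** Algorithm 2 starts from a rough estimate of $\theta_0$ and groups customers into blocks. It then compares customers within a block at nearly optimal prices. Demand must fall just above such a price, because otherwise a higher price would earn more. The comparisons are therefore informative although they are cheap.

---

**Algorithm 2** Segmentation at accuracy $\varepsilon$, with $\delta=\sqrt\varepsilon$

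1. Post uniform prices on $[0,1]$ for $\ell^2\delta^{-2}$ periods. Regress $y$ on $(1,x)$ by least squares, with intercept in $[-W-1,W+1]$ and slope $\|\hat\theta\|_1\le W$. Put $\hat q(x)=x^\top\hat\theta$.
2. For each $u\in\delta\mathbb Z$ with $|u|\le W+3$, post $\hat q(x)+u$ for $\ell\delta^{-2}$ periods. Let $\hat S(u)$ be the purchase frequency.
3. The *blocks* are the sets $I=\{x:\hat q(x)\in[\hat q_I,\hat q_I+\delta)\}$ with $\hat q_I\in\delta\mathbb Z$. Let $u_I$ maximize $(\hat q_I+u)\hat S(u)$ over grid points with $|u|\le W+2$. Put $\hat\sigma_I=[\hat S(u_I)-\hat S(u_I+\ell\delta)]/(\ell\delta)$.
4. Set $\theta^{(0)}=\hat\theta$. For $i=0,\dots,\ell-1$, serve $N=\ell\delta^{-4}$ customers, offering $x^\top\theta^{(i)}+u_I+\ell\delta\xi$ to $x\in I$, with a fresh $\xi\sim\mathrm{Unif}[0,1]$. Form disjoint pairs of successive customers within each block with $\hat\sigma_I>0$, and set
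$$\theta^{(i+1)}\in\mathop{\arg\min}_{\|\theta-\hat\theta\|_1\le\delta}\ \sum_{\text{pairs}}\Big((x-x')^\top(\theta-\theta^{(i)})-\frac{y-y'}{\hat\sigma_I}\Big)^2 .$$
5. Put $\tilde q(x)=x^\top\theta^{(\ell)}$. Observe $\ell/\delta$ more contexts at any price. In each block, cut the range $[\hat q_I-\delta,\hat q_I+2\delta)$ of $\tilde q$ into three intervals of width $\delta$. Halve an interval of width $w$ whenever more than a fraction $\varepsilon/w$ of the new contexts lie in this block and this interval.
6. Return $\tilde q$ and the resulting sets of contexts, called *segments* $J$, with their widths $w_J\in[\varepsilon,\delta]$.

---

**Inner UCB Procedure.** Given a spacing $h$, each segment is a stochastic multi-armed bandit. Arm $j\in\mathbb Z$, with $|jh|\le W+3$, posts $\tilde q(x)+jh$. After $N_j$ pulls, its upper confidence bound is its average revenue plus $\sqrt{\ell/N_j}$. The bound is $+\infty$ if $N_j=0$. The policy $\mathrm{UCB}(\varepsilon,h)$ pulls the arm with the highest bound, separately in every segment.

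**Audit.** The audit runs the same procedure in a few segments. A loss of $\Delta$ matters at accuracy $\varepsilon$ only if it affects a fraction $\varepsilon/\Delta$ of the market, so $\Delta/\varepsilon$ random customers suffice to locate it.

---

**Algorithm 3** Audit of $\pi$ with parameters $(n,\varepsilon,\Delta,h)$

1. Serve $k=\Delta/\varepsilon$ customers with $\pi$, and open one test in each segment containing one of them. Set a common meter to zero.
2. Serve $n$ more customers, using $\pi$ in segments with no open test.
3. A test uses $\pi$ for its first $\ell/\Delta^2$ customers and records their average revenue $\hat a$. For each later customer, it takes the arm $j$ with the highest bound and applies the first case that fits.
   - If the bound is below $\hat a+4\Delta$, close the test and use $\pi$.
   - If $N_j=\ell/\Delta^2$, use $\pi$, raise a flag and end the audit.
   - Otherwise add $(N_j+1)^{-1/2}$ to the meter and pull $j$.
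4. End the audit as soon as the meter exceeds $b$.

---

## 5 Regret Analysis

We state the results here and prove them in the appendices.

### 5.1 Upper Bounds

In the upper bounds, the constants $c,C$ and those hidden in $\tilde O$ depend only on $d_0,W,c_0,L,C_{\rm pk}$. We may assume that $T$ exceeds such a constant. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $T^Ce^{-c\ell}$. This is below $T^{-10}$ and is preserved by polynomially many intersections, so such failures add $O(1)$ to the expected regret. Blocks and segments of probability zero are ignored.

We start with the quality of the segmentation. Let $\mu_J$ be the probability of segment $J$, and let $M_w$ be the total probability of the segments of width $w$.

**Lemma 1** *Under Assumptions 1–4, the following holds w.o.p. for each $\varepsilon\in\mathcal E$. Algorithm 2 has regret at most $C\ell^3\varepsilon^{-3/2}$. There are block offsets $|c_I|\le2\delta$ such that $q^\circ(x)=\tilde q(x)-c_I$, for $x\in I$, satisfies $|q^\circ-q|\le4\delta$ and $\mathbb E|q^\circ-q|\le C\varepsilon$. Moreover, with $q_J=\mathbb E[q^\circ\mid J]$:*

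*(i) $\mu_Jw_J\le2\varepsilon$ for every segment, and $\sum_J1/w_J\le C\ell/\varepsilon$;*

*(ii) an interval of length $w$ contains at most $C$ of the points $q_J$ with $w_J=w$;*

*(iii) $M_w^{1/\alpha}\,\varepsilon/w\le CH_\alpha(\varepsilon)$ for all $w$ and all $\alpha\in[1,2]$.*

The function $V$ is a supremum of lines with slopes in $[0,1]$. It is therefore convex, and its second derivative is a measure $\nu$ of mass at most one. Write $\nu(q,\omega)=\nu[q-\omega,q+\omega]$. A wide range of nearly optimal prices uses up part of this mass, so few segments can have one.

To quantify this, fix a segment $J$ and a spacing $h$. Let $a_j$ be the mean revenue of arm $j$, and put
$$\Gamma_j=\max_ia_i-a_j,\qquad V_J=\mathbb E[V(q)\mid J],\qquad \chi_J(\Delta)=\sum_j\frac1{\Gamma_j\vee\Delta}.$$
Thus $\chi_J(\Delta)$ is the cost of searching $J$ to accuracy $\Delta$.

**Proposition 1** *Suppose Assumptions 1–5 and the conclusions of Lemma 1 hold. There are numbers $\lambda_J\ge0$ with $\sum_J\mu_J\lambda_J\le C\ell\varepsilon$ such that, for all $h\in[\varepsilon,1]$, $\Delta\ge\varepsilon\vee h^\alpha$ and $\omega\in(0,1]$,*
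$$V_J-\max_ja_j\le C(h^\alpha+\lambda_J),\tag{3}$$
$$\chi_J(\Delta)\le C\ell\Big[\frac1\Delta+\frac1{h\Delta}\Big(\nu(q_J,\omega)+\frac{\Delta+\lambda_J}{\omega}\Big)\Big],\tag{4}$$
$$\sum_J\chi_J(\Delta\vee\lambda_J)\le\frac{C\ell^2}{h\varepsilon}.\tag{5}$$
*If $h^\alpha\le\varepsilon$, then $\mathrm{UCB}(\varepsilon,h)$ has expected regret at most $C\ell n\varepsilon+C\ell^3/(h\varepsilon)$ over $n\le T$ periods.*

The next proposition shows that an audit is cheap, seldom flags a good incumbent, and is likely to flag a bad one once the budget covers $\Phi_\alpha$.

**Proposition 2** *Under the conditions of Proposition 1, let $b\le n\le T$ and $g=g(\pi)$.*

*(a) Each audit has expected regret at most $2ng+C\ell b$, and raises a flag with probability at most $g/\varepsilon+T^{-10}$.*

*(b) Suppose $\ell^6\Phi_\alpha(\varepsilon)\le b$, $n\varepsilon^{2+1/\alpha}\ge\ell^6$ and $g>\ell^4\varepsilon$. Then for some dyadic $\Delta,h\in[\varepsilon,1]$, the audit raises a flag with probability at least $1/2$.*

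By part (a), a trial that may lose about $n\varepsilon$ is launched with probability at most about $g/\varepsilon$. Its expected cost is thus comparable to what the incumbent was losing anyway. This leads to the two upper bounds.

**Theorem 1** *Let $b\in[T^{3/5},T]$. For every $\alpha\in[1,2]$ and every instance satisfying Assumptions 1–5, ExAudit has*
$$\mathbb E(R_T)=\tilde O\Big(b+T^{\frac{\alpha+1}{2\alpha+1}}+T\varepsilon_\alpha(b)\Big).$$
*For $\alpha=2$ this bound is $\tilde O(b)$.*

**Theorem 2** *Let $b\in[\sqrt T,T^{2/3}]$ and let $\mathcal A$ be any policy. On every instance satisfying Assumptions 1–4, ExAudit with baseline $\mathcal A$ has $\mathbb E(R_T)=\tilde O\big(T^{2/3}+T\varepsilon_1(b)\big)$. On every such instance where $\mathcal A$ has expected regret at most $b$, ExAudit has $\mathbb E(R_T)=\tilde O(b)$.*

Take $b=T^{3/5}$ and use only $H_1\le1$. One policy then has regret $\tilde O(T^{3/5})$ in Case (A) and $\tilde O(T^{7/10})$ in Case (B). Both exponents are below those of the two separately tuned policies in [1].

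### 5.2 Lower Bound

Assumptions 3 and 4 force the index to range over an interval of length less than one. The lower bound needs no other property of the contexts.

**Theorem 3** *Fix a context distribution and $\theta_0$ such that $\mu$ is supported in an interval of length $1-\kappa$, where $\kappa\in(0,1]$. There are positive $c,L_0,T_0$, depending only on $\kappa$, such that the following holds for $L,C_{\rm pk}\ge L_0$, $T\ge T_0$ and $\alpha\in[1,2]$. It holds even for policies that know $\theta_0$ and the context distribution.*

*(a) Every policy has $\mathcal R_\alpha\ge c\,T^{(\alpha+1)/(2\alpha+1)}/\log T$.*

*(b) For each $b\in[\sqrt T,T]$ there is $F_0\in\mathcal F_2$ such that every policy with expected regret at most $b$ under $F_0$ has $\mathcal R_\alpha\ge c\,T\varepsilon_\alpha(b)/\log T$.*

**Remark 1** *The lower bounds in [1, 8] use a constant index. Here the index law is given, and the noise must be fitted to it. We build a demand curve on which each of many customer groups has its own flat range of optimal prices. We then lower these ranges slightly and hide spikes in them.*

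**Remark 2** *Take $\mathcal A$ to be the optimal rule for $F_0$. Then Theorem 3 and (1) show that the worst-case bound in Theorem 2 cannot be improved beyond logarithms by any method that accepts arbitrary baselines.*

**Corollary 1** *Suppose Assumptions 1–2 and the conditions of Theorem 3 hold.*

*(a) For every policy, with worst-case regrets $(\mathcal R_\alpha)$, there is a budget for which ExAudit has worst-case regret $\tilde O(\mathcal R_\alpha)$ on $\mathcal F_\alpha$ for all $\alpha\in[1,2]$ simultaneously.*

*(b) A policy with $\mathcal R_2=\tilde O(T^{3/5})$ and $\mathcal R_1=\tilde O(T^{2/3})$ exists if and only if $H_1(T^{-1/3})=\tilde O(T^{-1/15})$.*

*Proof.* For (a), take $b=\mathcal R_2\vee T^{3/5}$. By Theorem 3 and $\mathcal R_2\le\mathcal R_\alpha$, each of the three terms in Theorem 1 is $\tilde O(\mathcal R_\alpha)$.

For (b), the condition says that $\Phi_1(T^{-1/3})=\tilde O(T^{3/5})$. If it holds, apply Theorem 1 with $b=\Phi_1(T^{-1/3})\vee T^{3/5}$. Conversely, if such a policy exists, Theorem 3(b) gives $\Phi_1(\Lambda T^{-1/3})\le\Lambda T^{3/5}$ for a polylogarithmic $\Lambda\ge1$. The condition follows because $H_1$ is nondecreasing. ∎

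## 6 Examples

We now evaluate the frontier for the populations in Table 1, under the conditions of Corollary 1.

**An atom of fixed mass.** Here $H_\alpha\asymp1$, so the frontier is $b+Tb^{-\alpha/(\alpha+1)}$, as for continuum-armed bandits [12]. Regret $T^{3/5}$ in Case (A) forces $T^{7/10}$ in Case (B).

**Many types.** Let $\mu$ be uniform on $K$ evenly spaced points spanning an interval of fixed length. On the support, $\mu[q-w,q+w]\asymp K^{-1}+w$ for $w\le1$. Hence $H_\alpha\asymp K^{-1}+\sqrt\varepsilon$ and $\varepsilon_1(b)\asymp(Kb)^{-1/2}+b^{-2/3}$.

**Fractal populations.** Call $\mu$ regular of dimension $s$ if $\mu[q-w,q+w]\asymp w^s$ on its support for $w\le1$. Then $H_\alpha\asymp\varepsilon^{s/(1+s)}$. With $b=T^r$ and $r\ge3/5$, the regret exponent on $\mathcal F_\alpha$ is
$$\max\Big\{r,\ \frac{\alpha+1}{2\alpha+1},\ 1-\frac{r\,\alpha(1+s)}{1+s+\alpha}\Big\}.$$
All the minimax exponents for $\alpha\in[1,2]$ are attainable together exactly when $s\ge1/4$. Protecting an arbitrary $\sqrt T$ baseline is harder. It gives the exponent $(3+s)/(4+2s)$ in Case (B), which equals $2/3$ only at $s=1$.

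**A density with one popular type.** Let $\mu$ consist of a bounded density and an atom of mass $m$. At distance $t$ from the atom, $\rho_\varepsilon\le C\sqrt\varepsilon+\min(m,\varepsilon/t)$, and at the atom $\rho_\varepsilon\ge m$. Integrating and using (2) gives $H_1\asymp m^2+\sqrt\varepsilon$.

## 7 Conclusion

Under the assumptions above, a Herfindahl index of the customer population determines the Pareto frontier of regrets across peak orders $\alpha\in[1,2]$, up to logarithms. One policy with one budget parameter attains this frontier without knowing the population. The results are theoretical. The logarithmic factors are large, we have not tracked the dependence on the dimension, and we have run no experiments. The frontier for Hölder orders above two and for non-i.i.d. contexts is not addressed here.

## A Proof of Lemma 1

We use the following facts throughout.

- Both $V$ and $\gamma(\cdot,u)$ are 1-Lipschitz. On bounded sets, $\gamma$ is $C$-Lipschitz in $u$.
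- For $q$ in the support of $\mu$ and $p\ge0$, we have $S(p-q)\ge1-Lp$. Hence $V(q)\ge v_0:=1/(4L)$, and every optimal price lies in $[v_0,1-v_0/L]$.
- There are at most $\ell/10$ dyadic numbers in $[1/T,1]$.

**Lemma 2** *Let $(X_s,Y_s)$, $s\le N\le T^C$, be independent. Let $Z_s$ be a function of $X_s$ of dimension at most $d_0+1$. Suppose that $Y_s$, $Z_s$ and a compact parameter set $\Xi$ are bounded by $C$. Put $\mathcal L(\vartheta)=\sum_s\mathbb E\big(Z_s^\top\vartheta-\mathbb E[Y_s|X_s]\big)^2$. Then the least squares estimate over $\Xi$ satisfies $\mathcal L(\hat\vartheta)\le3\min_\Xi\mathcal L+C\ell$ w.o.p.*

*Proof.* Let $\zeta_s(\vartheta)=(Y_s-Z_s^\top\vartheta)^2-(Y_s-\mathbb E[Y_s|X_s])^2$. These variables are bounded, their means sum to $\mathcal L(\vartheta)$, and $\mathbb E\zeta_s^2\le C\,\mathbb E\zeta_s$. Bernstein's inequality gives $|\sum_s\zeta_s-\mathcal L|\le\mathcal L/2+C\ell$ w.o.p. on a $1/N$-net of $\Xi$. The bound extends to $\Xi$ by Lipschitz continuity. Since $\hat\vartheta$ minimizes $\sum_s\zeta_s$, the claim follows. ∎

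**Step 1: rough estimates.** Under uniform prices, $\mathbb E[y|x]=q(x)+\mathbb Ez$. Lemma 2 and Assumption 2 give $\|\hat\theta-\theta_0\|_2^2\le C\delta^2/\ell$, so $\|\hat\theta-\theta_0\|_1\le\delta$ w.o.p. Hoeffding's inequality then gives $|\hat S-S|\le(L+1)\delta$ on the grid w.o.p. For $x\in I$ we have $|q(x)-\hat q_I|\le2\delta$, and hence $\gamma(q(x),u_I)\le C\delta$.

Each of the $\ell^2\delta^{-4}$ periods in line 4 therefore costs at most $C\ell\delta$. The other lines last at most $C\ell^2\delta^{-3}$ periods. This proves the regret bound.

**Step 2: demand falls above $u_I$.** Put $\bar S(u)=\int_0^1S(u+\ell\delta\xi)\,d\xi$, so that $-\bar S'(u)=[S(u)-S(u+\ell\delta)]/(\ell\delta)$. By Step 1 and Assumption 4,
$$|-\bar S'(u)-\hat\sigma_I|\le C/\ell\qquad\text{for }|u-u_I|\le2\delta.\tag{6}$$
Take $x\in I$ and $p=q(x)+u_I$. Then $pS(u_I)\ge v_0/2$, so $0<p\le1$ and $S(u_I)\ge v_0/2$. Near-optimality gives $(p+\ell\delta)S(u_I+\ell\delta)\le pS(u_I)+C\delta$. Equivalently,
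$$(p+\ell\delta)\,[S(u_I)-S(u_I+\ell\delta)]\ge\ell\delta\,S(u_I)-C\delta .$$
With (6), this shows that $\hat\sigma_I\ge v_0/5$.

**Step 3: contraction.** Let $\mu_I$ be the probability of block $I$. Let $s_I(\theta)=\mathbb E\big((x-x')^\top(\theta-\theta_0)\big)^2$ for independent $x,x'$ drawn from $I$, and put $s(\theta)=\sum_I\mu_Is_I(\theta)$. Every feasible $\theta$ has $s_I(\theta)\le16\delta^2$.

Condition on the past and on the block labels in batch $i$. The pairs are then independent. Let $n_I$ be their number in block $I$, and put $\hat s(\theta)=N^{-1}\sum_In_Is_I(\theta)$. W.o.p., $N\mu_I/4-C\ell\le n_I\le N\mu_I+C\ell$ for all of the at most $C/\delta$ blocks. Thus, on the feasible set,
$$s/4-C\delta^4\le\hat s\le s+C\delta^4 .$$

In this batch, $\mathbb E[y|x]=\bar S\big(u_I+x^\top(\theta^{(i)}-\theta_0)\big)$. By the mean value theorem and (6),
$$\mathbb E\Big[\frac{y-y'}{\hat\sigma_I}\,\Big|\,x,x'\Big]=(1+\tau)\,(x-x')^\top(\theta_0-\theta^{(i)}),\qquad|\tau|\le C/\ell,$$
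where $\tau$ may depend on $x,x'$.

Apply Lemma 2 with $Z=x-x'$ and $\vartheta=\theta-\theta^{(i)}$. The feasible point $\vartheta_0=\theta_0-\theta^{(i)}$ has $\mathcal L(\vartheta_0)\le CN\hat s(\theta^{(i)})/\ell^2$. Also
$$N\hat s(\theta^{(i+1)})\le2\mathcal L(\hat\vartheta)+2\mathcal L(\vartheta_0)\le8\mathcal L(\vartheta_0)+C\ell .$$
Hence $s(\theta^{(i+1)})\le s(\theta^{(i)})/2+C\delta^4$, and so $s(\theta^{(\ell)})\le C\varepsilon^2$.

Put $c_I=\mathbb E[\tilde q-q\mid I]$. Then $\mathbb E(q^\circ-q)^2=s(\theta^{(\ell)})/2$, which gives $\mathbb E|q^\circ-q|\le C\varepsilon$. The uniform bounds follow from $|\tilde q-q|\le2\delta$.

**Step 4: the segments.** The thresholds $\varepsilon/w$ in line 5 are at least $\delta$, and the sample size is $\ell/\delta$. By Chernoff's bound, w.o.p. every final segment has $\mu_J\le2\varepsilon/w_J$, and every halved set of width $2w$ has probability at least $\varepsilon/(4w)$. So for $w<\delta$ there are at most $8w/\varepsilon$ segments of width $w$. For $w=\delta$ there are at most $C/\delta=Cw/\varepsilon$. This proves (i).

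Since $|q_J-\hat q_I|\le4\delta$ for $J\subset I$, an interval of length $w\le\delta$ contains points $q_J$ from at most $C$ blocks. Within a block, the segments of width $w$ occupy disjoint intervals of $q^\circ$ of that width. This proves (ii).

For $w=\delta$, (iii) follows from (2). Let $w<\delta$. By Markov's inequality, there is a constant $A$ with $\mathbb P(|q^\circ-q|>Aw)\le\varepsilon/(8w)$. Thus at least half the probability of each halved set of width $2w$ has $|q^\circ-q|\le Aw$. That part has probability at least $\varepsilon/(8w)$, and its true indices lie in an interval of length $(2A+2)w$. Hence $\rho_\varepsilon(q)\ge c\varepsilon/w$ on it.

These halved sets are disjoint and cover the segments of width $w$. Therefore $\mu\{\rho_\varepsilon\ge c\varepsilon/w\}\ge M_w/2$, which proves (iii). ∎

## B Proof of Proposition 1

**Lemma 3** *Let $\omega\in(0,1]$.*

*(a) If $|q'-q|\le\omega$, then $\gamma(q',u)\le2\gamma(q,u)+\omega\,\nu(q,\omega)$.*

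*(b) If $|q|\le W+1$ and $V(q)\ge v_0/2$, then $\{u:|u|\le W+4,\ \gamma(q,u)\le\Gamma\}$ has diameter at most $C\big(\nu(q,\omega)+\Gamma/\omega\big)$.*

*Proof.* For $|t|\le\omega$,
$$\gamma(q+t,u)+\gamma(q-t,u)-2\gamma(q,u)=V(q+t)+V(q-t)-2V(q)\le\omega\,\nu(q,\omega).$$
Since $\gamma\ge0$, this gives (a).

Part (b) is trivial if $\Gamma>v_0/4$. Otherwise, every $u$ in the set has $S(u)\ge c$ and $V(q\pm\omega)\ge V(q)-\Gamma\pm\omega S(u)$. So the values $S(u)$ lie in an interval of length at most $\nu(q,\omega)+2\Gamma/\omega$. The identity $q+u=(V(q)-\gamma(q,u))/S(u)$ finishes the proof. ∎

By Lemma 1(ii) and $\nu(\mathbb R)\le1$,
$$\sum_{J:\,w_J=w}\nu(q_J,\omega)\le C\omega/w\qquad\text{for }\omega\ge w.\tag{7}$$
Define $e_J=\mathbb E[\,|q^\circ-q|\mid J]$ and $\lambda_J=e_J+w_J\,\nu(q_J,2w_J)$. Lemma 1 and (7) give $\sum_J\mu_J\lambda_J\le C\ell\varepsilon$.

In a segment $J\subset I$, arm $j$ posts $q^\circ(x)+u_j$, where $u_j=jh+c_I$. By Assumption 4,
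$$|a_j-(q_J+u_j)S(u_j)|\le Ce_J.\tag{8}$$

**Proof of (3).** Choose $x_0\in J\cap\mathcal X$ with $|q^\circ(x_0)-q(x_0)|\le e_J$. Choose $u_j$ within $h$ of the optimal residual for $x_0$ given by Assumption 5. Then $\gamma(q(x_0),u_j)\le Ch^\alpha$. Indeed, the price lies in $[0,1]$ if $h\le v_0/L$, and the bound is trivial for larger $h$.

It follows that $\gamma(q^\circ(x_0),u_j)\le Ch^\alpha+e_J$. Lemma 3(a) with $\omega=w_J$ gives $\gamma(q^\circ(x),u_j)\le C(h^\alpha+\lambda_J)$ for every $x\in J$. Averaging over $J$ and using (8) proves (3).

**Proof of (4).** Jensen's inequality gives $V(q_J)\le V_J+e_J$. By (3) and (8), an arm with $\Gamma_j\le\Gamma$, where $\Gamma\ge\Delta$, has $\gamma(q_J,u_j)\le C(\Gamma+\lambda_J)$. The point $q_J$ is within $5\delta$ of the support of $\mu$, so Lemma 3(b) applies. The number of such arms is therefore at most
$$1+\frac Ch\Big(\nu(q_J,\omega)+\frac{\Gamma+\lambda_J}\omega\Big).$$
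Multiply by $2/\Gamma$ and sum over the at most $\ell$ relevant values $\Gamma=2^i\Delta$. This gives (4).

**Proof of (5).** Apply (4) at $\Delta\vee\lambda_J$ with $\omega=w_J$. Since $h\le\sqrt\Delta$ and $w_J\le\sqrt\varepsilon$, we have $hw_J\le\Delta$. Hence
$$\chi_J(\Delta\vee\lambda_J)\le C\ell\Big[\frac{\nu(q_J,w_J)}{h\varepsilon}+\frac1{hw_J}\Big].$$
Sum over $J$ using (7) and Lemma 1(i).

**Regret of UCB.** The choice of arm depends only on the past and the segment. Each arm therefore has i.i.d. bounded rewards, and w.o.p. all their running averages are within $\sqrt{\ell/N_j}$ of their means. On this event, arm $j$ is pulled at most $C\ell/\Gamma_j^2$ times.

Suppose $J$ receives $n_J$ customers. Treat the arms with $\Gamma_j$ below and above $\varepsilon\vee\lambda_J$ separately, and use (3). The sum of $V_J-a_j$ over the pulls in $J$ is then at most
$$Cn_J(\varepsilon+\lambda_J)+C\ell\,\chi_J(\varepsilon\vee\lambda_J).$$
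Take expectations, sum over $J$, and apply (5). ∎

## C Proof of Proposition 2

Let $a_{\pi,J}$ be the mean revenue of $\pi$ in $J$, and put $g_J=V_J-a_{\pi,J}\ge0$. Then $g=\sum_J\mu_Jg_J$. W.o.p., each arm's running average is within $\sqrt{\ell/N_j}$ of its mean, and each $\hat a$ is within $\Delta$ of $a_{\pi,J}$. We work on this event.

**Part (a).** An arm whose bound is at least $\hat a+4\Delta$ satisfies
$$a_j\ge a_{\pi,J}+3\Delta-2\sqrt{\ell/N_j}.\tag{9}$$
Each pull thus loses, relative to $\pi$, at most $C\sqrt\ell$ times its meter increment. For a first pull this holds by boundedness. The meter never exceeds $b+1$, and the audit lasts at most $k+n\le2n$ periods. This gives the regret bound.

By (9), a flag in $J$ implies $g_J\ge\Delta$. One of the first $k$ customers falls in such a segment with probability at most $kg/\Delta=g/\varepsilon$.

**Part (b), Step 1: choice of scale.** Summing over dyadic $\Delta\in[\varepsilon,1]$, we have
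$$g\le\ell\varepsilon+\sum_\Delta\ell\Delta\sum_{J:\,g_J>\ell\Delta}\mu_J .$$
Since $g>\ell^4\varepsilon$, there is a $\Delta$ for which the segments with $g_J>\ell\Delta$ have total probability at least $\ell^2\varepsilon/\Delta=\ell^2/k$. Fix this $\Delta$, and let $h$ be the dyadic number in $(\Delta^{1/\alpha}/2,\Delta^{1/\alpha}]$.

A test pulls arm $j$ at most $C\ell/(\Gamma_j\vee\Delta)^2$ times. A test in $J$ therefore adds at most $C\sqrt\ell\,\chi_J(\Delta)$ to the meter. Unless the audit ends first, the test closes or raises a flag within $C\ell\chi_J(\Delta)/\Delta$ customers of $J$.

**Step 2: some test can succeed.** Call $J$ *detectable* if
$$g_J>\ell\Delta,\qquad\lambda_J\le\Delta,\qquad n\mu_J\ge\ell^2\chi_J(\Delta)/\Delta .$$
The segments with $\lambda_J>\Delta$ have total probability at most $C\ell/k$. By (5), those that satisfy the second condition but not the third have total probability at most $C\ell^4/(n\Delta h\varepsilon)\le1/k$. The detectable segments thus have total probability at least $\ell/k$, and w.o.p. a test is opened in one of them.

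In that segment, (3) gives $\max_ja_j\ge a_{\pi,J}+5\Delta$, so the test never closes. Since $n\mu_J\ge\ell^2$, w.o.p. at least $n\mu_J/2$ of the next $n$ customers belong to $J$. This is enough to finish the test. A flag is therefore raised unless the meter stops the audit.

**Step 3: the meter seldom stops the audit.** Call a width $w$ *rare* if $kM_w<1/\ell$. With probability at least $9/10$, no test is opened in a segment of rare width.

For any other width, put $t=1\vee\sqrt{kM_w}$ and $\omega=tw$. Then $w\le\omega\le\sqrt{k\varepsilon}\le1$. Combine (4), (7), $\mu_J\le2\varepsilon/w$ and $\sum_J\mu_J\lambda_J\le C\ell\varepsilon$ to get
$$k\sum_{J:\,w_J=w}\mu_J\chi_J(\Delta)\le C\ell\Big[\frac{M_w}\varepsilon+\frac1{hw}\Big(t+\frac{kM_w+\ell}t\Big)\Big]\le C\ell^2\Big[\frac1\varepsilon+\frac t{hw}\Big].$$

Because $1/\alpha\in[1/2,1]$ and $w$ is not rare, $t\le\ell(kM_w)^{1/\alpha}$. Also $h\ge(k\varepsilon)^{1/\alpha}/2$. Lemma 1(iii) now gives
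$$\frac t{hw}\le\frac{2\ell M_w^{1/\alpha}}{w\,\varepsilon^{1/\alpha}}\le C\ell\,\Phi_\alpha(\varepsilon),$$
and $1/\varepsilon\le4\Phi_\alpha(\varepsilon)$ by (2).

A test is opened in $J$ with probability at most $k\mu_J$. So the meter bounds from Step 1, summed over the opened tests of non-rare width, have expectation at most $C\ell^5\Phi_\alpha(\varepsilon)\le b/10$. By Markov's inequality, this sum exceeds $b$ with probability at most $1/10$. A flag is thus raised with probability at least $8/10-T^{-10}\ge1/2$. ∎

## D Proofs of Theorems 1 and 2

Per-period regrets are nonnegative, so we may let the policy complete all its episodes even if this takes more than $T$ periods. By Lemma 1, exploration costs $\tilde O(b)$. Condition on the conclusions of that lemma, and write $V^*=\mathbb EV(q)$. Consider an episode with parameter $n$. Let $g$ and $g'$ be the gaps of the incumbent before and after it.

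**Cost of an episode.** The benchmark costs $ng$, and Proposition 2(a) bounds each audit. By optional stopping, the expected regret of a trial equals the expected sum of $V^*-p_ty_t$ over its duration. Given the past, this is at most
$$n(V^*-\bar a)_++\text{allowance}+C.$$
We have $n\,\mathbb E(V^*-\bar a)_+\le ng+C\sqrt n$ and $\sqrt n\le b$. By Proposition 2(a), a given $\varepsilon$ is flagged with probability at most $\ell^3(g/\varepsilon+T^{-10})$. The allowances therefore total $\tilde O(ng+b)$ in expectation. There are only polylogarithmically many audits and trials, so
$$\text{the expected regret of the episode is }\tilde O(ng+b).\tag{10}$$

**Progress in an episode.** For a trial, let $g_s$ be the gap of the rule it would use in its $s$-th period if it were never aborted. By the Azuma–Hoeffding inequality, w.o.p. $|\bar a-(V^*-g)|\le\sqrt{\ell/n}$, and in every trial
$$\Big|\sum_{s\le t}(V^*-g_s-p_sy_s)\Big|\le\sqrt{\ell n}\qquad\text{for all }t\le n.$$
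The mixture formed from a completed run has gap $n^{-1}\sum_sg_s$. The update rule therefore gives $g'\le g+2\sqrt{\ell/n}$ w.o.p.

Suppose a candidate has expected $n$-period regret at most $G$, and an allowance of at least $2G+2\sqrt{\ell n}$. By Markov's inequality, w.o.p. one of its $\ell$ runs has $\sum_sg_s\le2G$. That run is not aborted, and so
$$g'\le2G/n+2\sqrt{\ell/n}.\tag{11}$$

Now let $\varepsilon$ be the smallest integer power of four that is at least
$$\ell^{12}\max\big\{n^{-\alpha/(2\alpha+1)},\ b^{-2/3},\ \varepsilon_\alpha(b)\big\}.$$
Since $n\ge b\ge\sqrt T$, this maximum is at most $T^{-1/6}$, so $\varepsilon\in\mathcal E$. We have $n\varepsilon^{2+1/\alpha}\ge\ell^6$, and (1) gives $\ell^6\Phi_\alpha(\varepsilon)\le b$.

If $g>\ell^4\varepsilon$, Proposition 2(b) shows that $\varepsilon$ is flagged w.o.p. Take the dyadic $h\in(\varepsilon^{1/\alpha}/2,\varepsilon^{1/\alpha}]$. By Proposition 1, the candidate $\mathrm{UCB}(\varepsilon,h)$ has $G\le C\ell n\varepsilon$, so (11) applies. If instead $g\le\ell^4\varepsilon$, we use $g'\le g+2\sqrt{\ell/n}$. In both cases, w.o.p.,
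$$g'\le\ell^4\varepsilon+2\sqrt{\ell/n}.\tag{12}$$

**Summation.** The first episode costs $\tilde O(b)$ by (10). There are $O(\log T)$ episodes, and $n$ at most doubles from one to the next. Combining (10) and (12) gives, for every $b\in[\sqrt T,T]$,
$$\mathbb E(R_T)=\tilde O\Big(b+T^{\frac{\alpha+1}{2\alpha+1}}+Tb^{-2/3}+T\varepsilon_\alpha(b)\Big).$$

If $b\ge T^{3/5}$, then $T\varepsilon_2(b)\le Tb^{-2/3}\le b$. This proves Theorem 1.

If $\alpha=1$ and $b\in[\sqrt T,T^{2/3}]$, then both $b$ and $Tb^{-2/3}$ are at most $T^{2/3}$. This proves the first claim of Theorem 2. For the second, apply (11) to $\mathcal A$ with $G=b$. It gives $ng'=\tilde O(b)$ w.o.p. in every episode, and (10) finishes the proof. ∎

## E Proof of Theorem 3

Constants now depend only on $\kappa$. After shifting the index and the noise in opposite directions, we may assume that $\mu$ is supported in $[0,1-\kappa]$.

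**Step 1: customer groups.** Fix $\varepsilon$ and a dyadic $\rho$, to be chosen in Steps 5 and 6. Suppose that the set
$$E_\rho=\{q\in[0,1-\kappa]:\rho<\rho_\varepsilon(q)\le2\rho\}$$
has mass $M>0$, and that $w=\varepsilon/\rho$ is smaller than a suitable constant.

For $q\in E_\rho$, Definition 1 gives $\mu[q-w,q+w]\ge\rho$ and $\mu[q-w/3,q+w/3]\le2\rho$. The second bound shows that an interval of length $w/3$ contains mass at most $2\rho$ of $E_\rho$.

Let $K\ge3$ be an integer constant, fixed in Step 2. Let $q_1,\dots,q_m$ be a maximal $Kw$-separated subset of $E_\rho$. The intervals of radius $Kw$ around these points cover $E_\rho$. By this covering and by separation,
$$m\rho\ge M/(12K),\qquad mw\le1.\tag{13}$$
A customer has *type $i$* if $|q-q_i|\le w$. The types are disjoint, and each has probability at least $\rho$.

**Step 2: a flat price range for each group.** Put $D=\kappa/(4m)$. Let $Q$ be the continuous function on $[\kappa/4,3\kappa/4]$ that falls from $1$ to $-\kappa/8$ at constant slope, except that it stays at each level $q_i$ on an interval $U_i$ of length $D$. The sloped parts have total length $\kappa/4$. Define
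$$S_\circ(u)=\exp\Big(-\int_{\kappa/4}^u\frac{dt}{t+Q(t)}\Big),\qquad u\in[\kappa/4,3\kappa/4].$$
Let $S_\circ=1$ to the left of this interval. To its right, let $S_\circ$ fall linearly to zero at $\kappa$ and stay there. Valuations then lie in $[0,1]$.

On $[\kappa/4,3\kappa/4]$ we have $\kappa/8\le u+Q(u)\le2$. So $S_\circ'$ is $C$-Lipschitz there and $c_1\le-S_\circ'\le C_1$. The revenue $f_q(u)=(q+u)S_\circ(u)$ satisfies
$$f_q'(u)=-S_\circ'(u)\,\big(Q(u)-q\big).\tag{14}$$
It is increasing to the left of this interval and nonincreasing to its right. Thus $f_q$ is unimodal, and it attains its maximum $V_\circ(q)$ where $Q=q$.

All these maximizers and all the $U_i$ lie in $U=\{u:0\le Q(u)\le1-\kappa\}$. This interval is at distance at least $c$ from $\kappa/4$ and from $3\kappa/4$. On $U$, prices lie in $[\kappa/4,1]$ and $c\le S_\circ\le1-c$.

Call the middle half of $U_i$ *core $i$*. By (13), $w\le CD$. For a type-$i$ customer, (14) gives
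$$V_\circ(q)-f_q\le C_2wD\ \text{ on }U_i,\qquad V_\circ(q)-f_q\ge c_1(K-1)wD/4\ \text{ on every other core}.\tag{15}$$
The first bound holds because a maximizer lies within $w$ of $U_i$, and $|Q-q|\le w$ on $U_i$ and in between. The second holds because reaching core $i'$ requires crossing a quarter of $U_{i'}$.

The constants $c_1,C_2$ do not depend on $K$. Put $\Delta=8C_2wD/\kappa$, and fix $K$ so that $c_1(K-1)wD/4\ge\Delta$. Note that
$$m\rho\Delta=2C_2\,\varepsilon,\qquad\Delta\le CD^2.\tag{16}$$

**Step 3: dips and spikes.** Let $\phi$ be a smooth function with $0\le\phi\le1$, equal to one on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. The *bump on an interval* is $\phi$ rescaled so that $[-1/2,1/2]$ maps to that interval.

Divide each core into $N=\lceil\eta D/\Delta^{1/\alpha}\rceil$ slots of length $h=D/(2N)$, where $\eta$ is a small constant. Our instances are obtained from $S_\circ$ in two steps. First subtract $\Delta$ times the bump on every $U_i$. Then, in at most one slot of each core, add a *spike* equal to $2\Delta$ times the bump on that slot. Let $F_0$ be the instance with no spikes.

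Let $P$ be the total perturbation. Then $|P|\le\Delta$, $|P'|\le C\Delta/h$ and $|P''|\le C\Delta/h^2$. Since $1/h\le2\eta\Delta^{-1/\alpha}+2/D$, we get $\Delta/h\le2\eta+Cw$. For small $\eta$ and $w$, the function $S_\circ+P$ is thus a $C$-Lipschitz survival function.

By (16), $\Delta^{1/\alpha}\le\sqrt\Delta\le CD$, so $\Delta/h^\alpha\le C$. Hence $|P'(u)-P'(u')|\le C|u-u'|^{\alpha-1}$. Every perturbed revenue function has a maximizer in $U$, where its derivative vanishes. Assumption 5 follows by integration within distance $c$ of this maximizer, and by boundedness beyond that distance.

All the instances therefore lie in $\mathcal F_\alpha$ once $L_0$ is large enough. Without spikes, $|P''|\le C\Delta/D^2\le C$, so $F_0\in\mathcal F_2$.

**Step 4: the cost of a wrong guess.** We use three facts.

- *A residual in a core with no spike has regret at least $\kappa\Delta/4$ for every customer.* By (14), $f_q$ is monotone on $U_i$, and the endpoints of $U_i$ are unperturbed.
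- *If core $i$ has a spike, a residual outside core $i$ has regret at least $\kappa\Delta/8$ for type $i$.* By (15), the spike earns at least $V_\circ(q)+\kappa\Delta/8$, while any residual outside core $i$ earns at most $V_\circ(q)$.
- *A spike changes the response distribution only when the residual is in its slot.* The Kullback–Leibler divergence of that response is then at most $C\Delta^2$.

Consider two mixtures of instances, with core $i$ always empty in one and always spiked in the other. Suppose their laws of the sales history have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Each new context is independent of the past. Given that context, the probabilities of pricing in core $i$ under the two mixtures therefore differ by at most $1/2$. By the first two facts,
$$\text{the two expected regrets from type-}i\text{ customers sum to at least }T\rho\kappa\Delta/16.\tag{17}$$

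In the next two steps, $A$ is a large constant and $T^{-2}\le\varepsilon\le T^{-1/4}$. Since $\varepsilon\le\rho_\varepsilon\le1$ on $[0,1-\kappa]$, at most $C\log T$ of the sets $E_\rho$ are nonempty.

**Step 5: proof of (b).** Take $\varepsilon=\varepsilon_\alpha(b)/(A\log T)$. By (1), $\Phi_\alpha(\varepsilon)\ge(A\log T)^{1/\alpha}b$. By the pigeonhole principle, some $\rho$ satisfies
$$\rho M^{1/\alpha}\ge c\,H_\alpha(\varepsilon)/(\log T)^{1/\alpha}.$$
By (2), $w\le C\sqrt\varepsilon\log T$, which is small as required.

Suppose a policy has regret at most $b$ under $F_0$. By the first fact, it prices in the cores at most $Cb/\Delta$ times in expectation. So for some $j$, it prices in the $j$-th slots of the cores at most $Cb/(\Delta N)$ times in total.

Let $F_j$ have a spike in slot $j$ of every core. By (13), the divergence from the history under $F_0$ to the history under $F_j$ is at most
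$$\frac{Cb\Delta}N\le\frac{Cb\,w^{1+1/\alpha}}{m^{1/\alpha}}\le\frac{Cb\,\varepsilon^{1+1/\alpha}}{\rho M^{1/\alpha}}\le\frac{Cb(\log T)^{1/\alpha}}{\Phi_\alpha(\varepsilon)}\le\frac C{\sqrt A}\le\frac12 .$$
Sum (17) over $i$ and use (16). The regrets under $F_0$ and $F_j$ add up to at least $cT\varepsilon$. Both instances lie in $\mathcal F_\alpha$, which proves (b).

**Step 6: proof of (a).** Take $\varepsilon=T^{-\alpha/(2\alpha+1)}/(A\log T)$. By (2), some $\rho\ge\sqrt\varepsilon/4$ has $M\ge c/\log T$. Then $w\le4\sqrt\varepsilon$ is small. Also, (13) and (16) give $\Delta\le C\varepsilon/M\le CT^{-\alpha/(2\alpha+1)}/A$.

Draw the instance at random. Independently for each core, leave it empty with probability $1/2$, and otherwise put a spike in a uniformly chosen slot. Let $T_i$ be the number of periods priced in core $i$. Since $\sum_iT_i\le T$, at least $m/2$ cores have $\mathbb ET_i\le2T/m$. For these cores, $\mathbb E[T_i\mid\text{core }i\text{ empty}]\le4T/m$.

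Fix such a core. By joint convexity, the divergence from the history given that it is empty to the history given that it is spiked is at most
$$\frac{C\Delta^2T}{mN}\le CT\Delta^{2+1/\alpha}\le\frac12 .$$
By (17), type $i$ contributes at least $T\rho\kappa\Delta/32$ to the average regret. Summing over these cores and using (16) gives $\mathcal R_\alpha\ge cT\varepsilon$, which proves (a). ∎
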